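# The Speed of the Double Backup: Horizon Exponent 2/3 in Evaluation and 1 in Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completing a truncated return with the exact limiting kernel can remove the horizon $H=1/(1-\gamma)$ from the rate of policy evaluation. Limiting-Kernel Q($\lambda$) (LKQL) has to learn this correction through a second backup, one state-action pair at a time. We determine how much of the speed-up remains, measured by the time that constant-step iterates need to forget their initialization in mean square. In policy evaluation, LKQL needs $O(H^{2/3})$ updates on every finite Markov decision process (MDP), without reversibility, aperiodicity, or a unichain assumption. On every chain without absorbing pairs, no one-step local scheme has a smaller exponent, however many auxiliary tables it keeps. In control, on every MDP with at least two actions, all local schemes need $\Omega(H)$ updates, which Q-learning already achieves. Moreover, under uniform sampling and positive rewards, the tuning that is optimal for evaluation makes LKQL diverge in mean in control.

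## 1. Introduction

Temporal-difference (TD) learning is slow at long horizons because an error common to all state-action pairs barely shows in the TD errors. Shifting every value by one shifts every TD error by only $1/H$.

Ok, Sharifi Kolarijani, Mohajerin Esfahani, and Sharifi Kolarijani [10] address this by adding to the $n$-step return a multiple of the long-run average TD error, called the limiting-kernel (LK) term. When the LK term is exact, their on-policy operator with $\lambda=1$ has a rate governed by mixing rather than by $H$. Their algorithm LKQL learns the term in an auxiliary table and changes one pair per rollout. They prove almost-sure convergence for vanishing step sizes and $\lambda<(1-\gamma)/(2\gamma)$, without a rate. We ask how much of the operator's speed-up survives this *double backup*, and whether further backups would retain more.

One line of earlier work accelerates value iteration with memory. Momentum and proportional-integral-derivative (PID) methods do so for reversible chains [5, 6]. Order-$m$ recursions need about $H^{1/m}$ iterations when the spectrum lies in a prescribed region [1]. These methods update all states at once using the exact model. The closest sample-based work is that of Bedaywi et al. [2]. Indeed, one-step LKQL with $\tau=0$ is a reparametrized proportional-integral member of their family. Their acceleration theorem concerns synchronous updates and is conditional on a spectral radius, and they leave the analysis of control open. Relative and rank-one Q-learning [3, 8] also target the slow mode, but through a quantity shared by all pairs.

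A second line studies how sampling noise obstructs acceleration. Yarotsky and Velikanov [12] analyze stochastic gradient methods with arbitrary finite memory on quadratics, and our class of schemes is a TD analogue of theirs. Even et al. [4] accelerate randomized gossip using a common clock. In control, it is well known that maximization turns noise into bias [11], and this makes Q-learning statistically suboptimal [9]. In our setting, the decisive noise comes from the order of the updates. It is present even in deterministic MDPs, and it grows with the speed of learning.

Our contributions are the following.

1. **Acceleration on every chain.** Asynchronous LKQL evaluates a policy in time $O(H^{2/3})$, with explicit dependence on the chain (Theorem 3.1). To our knowledge, no exponent below one was known for a local asynchronous TD method on general chains.
2. **Two backups are enough.** The exponent $2/3$ is optimal, instance by instance, among one-step local schemes with any number of tables. Longer rollouts do not improve it in the worst case (Theorem 3.2).
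3. **No acceleration in control.** No local scheme has a better exponent than Q-learning on any MDP with at least two actions (Theorem 3.5), and aggressive tuning makes LKQL diverge (Theorem 3.6).

Section 2 defines the schemes and the measure of speed, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

**Notation.** We write $\mathbf 1$ for the all-ones function and $|\cdot|$ for the Euclidean norm. For a distribution $d$, we write $\langle f,g\rangle_d=\sum_z d(z)f(z)g(z)$ and $\|f\|_d^2=\langle f,f\rangle_d$.

## 2. Preliminaries

### 2.1 The double backup and local schemes

Consider a finite MDP $\langle\mathbf S,\mathbf A,\mathbb P,r,\gamma\rangle$ with pairs $\mathbf Z=\mathbf S\times\mathbf A$ and $N=|\mathbf Z|$. A policy $\pi$ has transition matrix $\mathcal P^\pi$ on $\mathbf Z$, value $Q^\pi$, and limiting kernel $\mathcal P^\pi_\infty$, the Cesàro limit of the powers of $\mathcal P^\pi$.

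We use the sampling model of [10]. Each iteration draws an independent rollout $z_0,\dots,z_n$ with $z_j=(s_j,a_j)$. The pair $z_0$ has a fully supported law $\rho$, and later actions follow a fixed behavior policy $\mu$. The TD errors are
$$\delta_j=r(z_j)+\gamma V(s_{j+1})-Q(z_j),\qquad 0\le j<n,$$
where $V(s)=\sum_a\pi(a|s)Q(s,a)$ in *policy evaluation* and $V(s)=\max_aQ(s,a)$ in *control*.

Given $\lambda\in(0,1]$, $\tau\in[0,1)$, and constant step sizes $\alpha,\beta\in(0,1]$, LKQL performs the simultaneous updates
$$
\begin{aligned}
Q(z_0)&\leftarrow Q(z_0)+\alpha\Big(\sum_{j<n}(\gamma\lambda)^j\delta_j+\xi U(z_0)\Big),\qquad \xi=\frac{(\gamma\lambda)^n}{1-\gamma\lambda},\\
U(z_0)&\leftarrow U(z_0)+\beta\big((1-\tau)\delta_0+\tau U(z_1)-U(z_0)\big).
\end{aligned}\tag{1}
$$

More generally, a **local scheme** stores tables $X=(Q,U)\colon\mathbf Z\to\mathbb R\times\mathbb R^{m-1}$ and updates
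$$X(z_0)\leftarrow X(z_0)+\sum_{j<n}b_j\delta_j+\sum_{j\le n}M_jU(z_j).\tag{2}$$
The number of tables $m$, the vectors $b_j\in\mathbb R^m$, and the matrices $M_j\in\mathbb R^{m\times(m-1)}$ are arbitrary. They are constant in time, but may be chosen with full knowledge of the MDP, $\gamma$, $\rho$, and the policies. The class contains the constant-step versions of TD learning, Q-learning, truncated Harutyunyan Q($\lambda$) [7], LKQL, and the PID algorithms of [2].

### 2.2 Forgetting time and chain parameters

With constant step sizes, the iterates generally keep fluctuating. We therefore measure speed by running two copies $X_k,X_k'$ on the same rollouts. The **forgetting time** $T$ is the least $K\ge1$ for which some norm on the tables satisfies
$$\mathbb E\|X_K-X_K'\|^2\le\tfrac14\|X_0-X_0'\|^2\qquad\text{for all }X_0,X_0'.\tag{3}$$
We set $T=\infty$ if there is no such $K$. Since the norm is free, a lower bound on $T$ applies to every norm. In policy evaluation, $1/T$ is the asymptotic mean-square rate up to absolute constants (Lemma A.1).

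Our upper bound uses two parameters that do not depend on $\gamma$. Let
$$\widehat{\mathcal P}=\mathcal I+\frac{\operatorname{diag}(\rho)}{2\rho_{\max}}(\mathcal P^\pi-\mathcal I)$$
be the lazy target chain, slowed according to the update frequencies. Define
$$t=\min\big\{k\ge1:\|\widehat{\mathcal P}^k-\widehat{\mathcal P}_\infty\|_\infty\le\tfrac12\big\},\qquad D=\max_z\mathcal P^\pi_\infty(z,z).$$
The mixing time $t$ is finite for every chain, including periodic and multichain ones. The number $D\le1$ is the largest stationary probability of a pair within its recurrent class.

## 3. The speed of learned tail completion

The following heuristic predicts both exponents. Suppose that a common error $x$ decays at rate $\omega$ per $N$ updates. Each update then moves an entry by about $\omega x$. Entries are updated at different times, so they also disagree by about $\omega x$. A TD error therefore contains a signal $x/H$ and noise of size $\omega x$.

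Averaging over the available time $1/\omega$ reduces the noise to $\omega^{3/2}x$, which suggests $\omega\lesssim H^{-2/3}$. In control, the maximum turns the disagreement into a bias that does not average out, which suggests $\omega\lesssim H^{-1}$.

### 3.1 Policy evaluation

Our first result shows that the LK weight $\xi$ is realized in full as a speed-up factor, up to an explicit limit.

**Theorem 3.1 (Acceleration of LKQL).** *Fix $\kappa\ge1$ and $\tau\in[0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\tau$, with the following property. Suppose that $\rho_{\max}\le\kappa\rho_{\min}$, and that either $\tau=0$ or $\mu=\pi$. Run (1) in policy evaluation with*
$$n=1,\qquad\alpha=\frac12,\qquad\beta=\frac{\xi}{(1-\tau)H},\qquad C\le\xi\le c\min\Big\{\Big(\frac Ht\Big)^{1/2},\Big(\frac HD\Big)^{1/3}\Big\}.\tag{4}$$
*Then $T\le CNH/\xi$. Moreover, let $d$ be the stationary distribution of any recurrent class of $\mathcal P^\pi$, and let $\sigma^2$ be the second moment of the TD error of $Q^\pi$ when $z_0\sim d$. If $U_0=0$, then*
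$$\mathbb E\|Q_k-Q^\pi\|_d^2\le C\xi^2e^{-c\xi k/(NH)}\|Q_0-Q^\pi\|_d^2+C(1+D\xi)H\sigma^2.\tag{5}$$

Once $H/t$ exceeds a constant, the range in (4) is nonempty and corresponds to admissible values of $\lambda$ and $\beta$. Its largest $\xi$ gives
$$T=O\Big(N\big[(tH)^{1/2}+(DH^2)^{1/3}\big]\Big).\tag{6}$$

Three features of this result deserve mention. First, for $\tau=0$ it allows any behavior policy. Second, it takes $\beta\ll\alpha$, which reverses the ordering of time scales in [10]. Third, the noise floor is small compared with the values. For a fixed MDP with rewards in $[0,1]$, $\sigma$ stays bounded as $\gamma\to1$. Starting from zero, LKQL thus reaches root-mean-square error $O(H^{2/3})$ on each recurrent class after $O(H^{2/3}\log H)$ updates. The values are typically of order $H$, whereas TD learning with $\alpha\le1$ has entries at most $k$ after $k$ updates.

With exact synchronous updates, additional memory can reduce the exponent to $1/m$ [1]. The next theorem shows that it cannot do so under sampling.

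**Theorem 3.2 (Lower bounds in evaluation).** *Consider any local scheme in policy evaluation.*

*(i) For every MDP and all $\pi,\mu,\rho$, if $n=1$ and $p=\min_z(1-\mathcal P^\pi(z,z))$, then*
$$T\ge\frac38\Big(\frac{\gamma pH}{|\rho|}\Big)^{2/3}.$$

*(ii) Suppose that there is one action, $\rho$ is uniform, and the states form blocks of size $L\ge2$, with the next state uniform in the current block. Then, for every $n$,*
$$nT\ge\frac38\,N\Big(\frac{H^2}{L}\Big)^{1/3}.$$

The product $nT$ counts sampled transitions. The chain in (ii) has $t\le2$ and $D=1/L$. For large $H$ and $L\le\sqrt H$, bound (6) therefore shows that one-step LKQL is within an absolute constant of the best local scheme, over all memory sizes and rollout lengths. Combining (6) with part (i) gives the following.

**Corollary 3.3 (Optimal exponent).** *Fix an MDP and $\pi,\mu,\rho$, and suppose that $\mathcal P^\pi$ has no absorbing pair. As $\gamma\to1$, the least forgetting time among one-step local schemes is $\Theta(H^{2/3})$. LKQL attains this order.*

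The first term of (6) is also necessary for LKQL if the tuning must serve all chains with a given mixing time.

**Proposition 3.4 (Dependence on mixing).** *There are absolute constants $c,C>0$ with the following property. Let $C\le t_0\le H$, and let $N$ be a multiple of four. For every tuning of one-step LKQL, some one-action MDP with $N$ states, uniform $\rho$, $t\le t_0$, and $D=1/N$ has $T\ge cN(t_0H)^{1/2}$.*

### 3.2 Control

Let $\rho_{\mathbf S}=\max_s\sum_a\rho(s,a)$.

**Theorem 3.5 (Lower bound in control).** *For every MDP with $|\mathbf A|\ge2$, every $\mu$ and $\rho$, and every local scheme in control,*
$$T\ge\frac{\gamma H}{8\rho_{\mathbf S}}.$$

The bound does not depend on the rollout length, the memory, or the mixing time. For uniform $\rho$, it reads $T\ge\gamma|\mathbf S|H/8$.

Q-learning with $\alpha=1$ matches its order in $H$. The sup-distance between two coupled runs never increases, and it shrinks by a factor $\gamma$ whenever all pairs have been refreshed. The coupon-collector bound and Markov's inequality then give $T=O(H\log(2N)/\rho_{\min})$. Hence the optimal exponent in control is exactly one.

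Definition (3) ranges over all initializations. Our last result shows that the obstruction also appears from the usual one.

**Theorem 3.6 (Divergence of LKQL in control).** *Consider any MDP with $|\mathbf A|\ge2$, positive rewards, and $\gamma\ge6/7$. Let $\rho$ and $\mu$ be uniform. Run (1) in control from $Q_0=U_0=0$, with any $n$ and with*
$$\alpha\ge14|\mathbf A|(1-\gamma\lambda),\qquad\beta(1-\tau)\ge7|\mathbf A|(1-\gamma).$$
*Then*
$$\limsup_{k\to\infty}\big(\mathbb E\|Q_k\|_\infty\big)^{1/k}\ge1+\frac{7}{|\mathbf S|H}.$$

The tuning (4) meets these conditions as soon as $\xi\ge28|\mathbf A|$.

**Remark 3.7.** Take one state, two actions, and $r\equiv1$. From zero, the mean ODE of (1) keeps the two actions equal. It reduces to a planar linear system with negative trace and positive determinant, and so converges to $(Q^\star,0)$. The divergence is thus caused only by the random order of the updates. It does not contradict the convergence theorem of [10], which uses vanishing step sizes and small $\lambda$.

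## 4. Conclusion

Learning the LK term locally retains a speed-up of order $H^{1/3}$ in policy evaluation, and additional tables cannot improve this order. In control, no improvement of the horizon exponent remains.

The lower bounds concern constant coefficients and require every table to forget its initialization. They do not cover time-varying gains, quantities shared across pairs, or readouts that converge before the tables do. Traces that depend on the greedy policy also fall outside (2). Theorem 3.5 does not exclude faster local convergence near $Q^\star$, or an advantage over Q-learning at equal noise floors. Finally, the tuning (4) needs an upper bound on $t$, and we have not optimized its constants.

## Appendix A. Technical Proofs

### A.1 Notation and preliminaries

Symbols introduced in a later subsection are local to it. In policy evaluation, the difference of two coupled runs follows (2) with $r=0$, which is a linear recursion.

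**Lemma A.1.** *Consider policy evaluation with $r=0$, and let $\theta\in(0,1)$.*

*(i) If $\theta<3/(4T)$, then*
$$F(X)=\sum_{k\ge0}(1-\theta)^{-k}\,\mathbb E\big[|X_k|^2\mid X_0=X\big]$$
*is a finite, positive definite quadratic form, and $\mathbb EF(X_1)\le(1-\theta)F(X_0)$.*

*(ii) If $\mathbb E|X_k|^2=O((1-\theta)^k)$ for every $X_0$, then $T\le4/\theta$.*

*Proof.* Iterating (3) gives $\mathbb E|X_k|^2=O(4^{-k/T})$, and convexity gives $4^{-1/T}\le1-3/(4T)$. So the series converges. It satisfies $F(X_0)=|X_0|^2+(1-\theta)^{-1}\mathbb EF(X_1)$, which proves (i). For (ii), form $F$ with $\theta/2$ in place of $\theta$. The norm $\sqrt F$ then satisfies (3) with $K=\lceil2\ln4/\theta\rceil\le4/\theta$. ∎

For the control results, let $\mathcal P^\circ$ be the transition matrix of the uniform policy, and let $d^\circ$ be one of its stationary distributions. Then $d^\circ(s,a)=d_{\mathbf S}(s)/|\mathbf A|$, where $d_{\mathbf S}(s)=\sum_zd^\circ(z)\mathbb P(s|z)$. Define
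$$\operatorname{gap}Q(s)=\max_aQ(s,a)-\frac1{|\mathbf A|}\sum_aQ(s,a),\qquad\operatorname{sp}Q(s)=\max_aQ(s,a)-\min_aQ(s,a).$$
Along a run, put
$$q_k=\mathbb E\,d^{\circ\top}Q_k,\qquad g_k=\mathbb E\,d_{\mathbf S}^\top\operatorname{gap}Q_k,\qquad h_k=\mathbb E\,d_{\mathbf S}^\top\operatorname{sp}Q_k.$$
The next lemma says that the values cannot move without separating the actions.

**Lemma A.2.** *If $|\mathbf A|\ge2$, every local scheme satisfies $0\le h_k\le|\mathbf A|g_k$ and*
$$|\mathbf A|\,|q_{k+1}-q_k|\le2\rho_{\mathbf S}h_k+h_{k+1}-h_k.$$

*Proof.* The first claim follows from $\operatorname{sp}Q\le|\mathbf A|\operatorname{gap}Q$. For the second, an update at $(s,a)$ leaves another action at $s$ unchanged. Comparing with that action gives
$$|Q_{k+1}(s,a)-Q_k(s,a)|\le2\operatorname{sp}Q_k(s)+\big(\operatorname{sp}Q_{k+1}(s)-\operatorname{sp}Q_k(s)\big).$$
Multiply by $d_{\mathbf S}(s)$ and take expectations. No other state changes, and each state is selected with probability at most $\rho_{\mathbf S}$, independently of $Q_k$. ∎

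### A.2 Proof of Theorem 3.1

All constants, including those in $O(\cdot)$, $\lesssim$, and $\asymp$, depend only on $\kappa$ and $\tau$. Put
$$\omega=\xi/H,\qquad B=\xi\omega,\qquad\vartheta=\max\{1/\xi,\ Bt,\ DB\xi\}.$$
By the choice of constants in (4), we may take $\vartheta$ as small as needed. Note that $1/H\le\omega\le\vartheta B$, $B\le\vartheta$, $B/H=\omega^2$, and $\beta(1-\tau)=\omega$.

Write $\mathcal P=\mathcal P^\pi$, $x=Q-Q^\pi$, $u=\xi U/2$, and $V_x(s)=\sum_a\pi(a|s)x(s,a)$. An update adds to $x(z_0)$ and $u(z_0)$ the amounts
$$I^x=\tfrac12\delta_0+u(z_0),\qquad I^u=\tfrac B2\delta_0+\beta\big(\tau u(z_1)-u(z_0)\big).\tag{7}$$
Here $\delta_0=\zeta+\gamma V_x(s_1)-x(z_0)$, where the TD error $\zeta$ of $Q^\pi$ has mean zero given $z_0$.

Let $\mathcal L$ denote $N$ times the conditional expected one-step change. Let $R=N\operatorname{diag}(\rho)$, whose entries lie in $[1/\kappa,\kappa]$. Since $\tau\mathcal P^\mu=\tau\mathcal P$,
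$$
\begin{aligned}
\mathcal Lx&=R\big[\tfrac12(\mathcal P-\mathcal I)x-\tfrac1{2H}\mathcal Px+u\big],\\
\mathcal Lu&=R\big[\tfrac B2(\mathcal P-\mathcal I)x-\tfrac{\omega^2}2\mathcal Px+\beta(\tau\mathcal P-\mathcal I)u\big].
\end{aligned}\tag{8}
$$

**Step 1: coordinates on a recurrent class.** The tables on a recurrent class evolve autonomously. Restrict to one class, with stationary distribution $d$. Let $m_j=d^\top R^{-j}\mathbf 1$ and $\nu=R^{-1}d/m_1$. Then $\nu$ is stationary for $\widehat{\mathcal P}$. Write $\|\cdot\|=\|\cdot\|_\nu$, which is comparable to $\|\cdot\|_d$. Let $\Pi$ be the $\nu$-orthogonal projection onto functions of $\nu$-mean zero. Define
$$\bar x=\nu^\top x,\qquad v=\frac{m_1}{m_2}\nu^\top u,\qquad\tilde x=x-\bar x\mathbf 1,\qquad\tilde u=u-vR^{-1}\mathbf 1,\qquad y=\tilde x-\frac{\tilde u}B.$$
The last three functions have $\nu$-mean zero. Put
$$\chi=(\omega\bar x,v)\in\mathbb R^2,\qquad\varphi^2=\|\tilde x\|^2+\|y\|^2,\qquad\mathcal E=\langle x,(\mathcal I-\mathcal P)x\rangle_d\ge0.$$
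Then $\|\tilde u\|\lesssim B\varphi$, $\|u\|\lesssim|\chi|+B\varphi$, and $\|x\|\le|\chi|/\omega+\varphi$.

Substitute these definitions into (8), using $\nu^\top R=d^\top/m_1$ and $Ru=v\mathbf 1+R\tilde u$. This gives
$$
\begin{aligned}
\mathcal L\chi&=\omega J\chi+O\big(\omega(|\chi|/\xi+B\varphi)\big),\qquad J=\begin{pmatrix}0&1\\-1/(2m_2)&-m_1/m_2\end{pmatrix},\\
\mathcal L\tilde x&=\tfrac12R(\mathcal P-\mathcal I)\tilde x+B\,\Pi R(\tilde x-y)+O(|\chi|/\xi+\omega\varphi),\\
\mathcal L\tilde u&=\tfrac B2R(\mathcal P-\mathcal I)\tilde x+O\big(\omega(|\chi|+B\varphi)\big),\\
\mathcal Ly&=B\,\Pi R(\tilde x-y)+O(|\chi|/\xi+\omega\varphi).
\end{aligned}\tag{9}
$$

**Step 2: the jumps.** Let $\mathbb E_d$ denote expectation over a transition with $z_0\sim d$, with the tables held fixed. Jensen's inequality and stationarity give $\mathbb E_d(V_x(s_1)-x(z_0))^2\le2\mathcal E$. Apply $(a+b)^2\le\frac32a^2+3b^2$ to $I^x$, with $a=(V_x(s_1)-x(z_0))/2$, to obtain
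$$\mathbb E_d(I^x)^2\le\tfrac34\mathcal E+C(|\chi|^2+B^2\varphi^2+\sigma^2).\tag{10}$$
Set $\mathcal N=\mathcal E+|\chi|^2+B^2\varphi^2+\sigma^2$ and $I=|I^x|+|I^u|/B$. Since $\beta\lesssim B$, we also have $\mathbb E_dI^2\lesssim\mathcal N$.

An update at $z$ changes $\tilde x$ by at most $\nu(z)^{1/2}|I^x|$ in norm. It changes $y$ by $O(d(z)^{1/2}I)$ and $\chi$ by $O(d(z)BI)$.

**Step 3: four quadratic forms.** For a quadratic form, $\mathcal L$ equals its derivative along the drift (9), plus $\sum_zR(z)$ times the expected form of the jump at $z$.

First, $\langle\tilde x,R(\mathcal P-\mathcal I)\tilde x\rangle_\nu=-\mathcal E/m_1$, and the jump term of $\|\tilde x\|^2$ is at most $\mathbb E_d(I^x)^2/m_1$. By (10),
$$\mathcal L\|\tilde x\|^2\le-\frac{\mathcal E}{4m_1}+C\|\tilde x\|\Big(B\varphi+\frac{|\chi|}\xi\Big)+C(|\chi|^2+B^2\varphi^2+\sigma^2).\tag{11}$$

Second, for $f$ of mean zero, let $E(f)=t^{-1}\sum_{j\ge0}\|\widehat{\mathcal P}^jf\|^2$. The operator $\widehat{\mathcal P}^j-\mathbf 1\nu^\top$ has norm at most $2\cdot2^{-\lfloor j/t\rfloor}$ on $L^\infty$ and at most $2$ on $L^1(\nu)$. Its squared $L^2(\nu)$ norm is at most the product of these, so $E(f)\le8\|f\|^2$.

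By convexity, the derivative of $E$ at $f$ along $(\widehat{\mathcal P}-\mathcal I)f$ is at most $E(\widehat{\mathcal P}f)-E(f)=-\|f\|^2/t$. Since $\frac12R(\mathcal P-\mathcal I)=N\rho_{\max}(\widehat{\mathcal P}-\mathcal I)$ and $N\rho_{\max}\ge1$,
$$\mathcal LE(\tilde x)\le-\frac{\|\tilde x\|^2}t+C\|\tilde x\|\Big(B\varphi+\frac{|\chi|}\xi\Big)+C\mathcal N.\tag{12}$$

Third, the last line of (9) and Young's inequality give
$$\mathcal L\|y\|^2\le-\frac B\kappa\|y\|^2+CB\|\tilde x\|^2+C\varphi\Big(\frac{|\chi|}\xi+\omega\varphi\Big)+C\mathcal N.\tag{13}$$

Fourth, $J$ lies in a compact set of Hurwitz matrices determined by $\kappa$. Hence $W(\chi)=\int_0^\infty|e^{sJ}\chi|^2ds$ satisfies $W(\chi)\asymp|\chi|^2$, and its derivative along $J\chi$ is $-|\chi|^2$. Using $d(z)^2\le Dd(z)$ for the jumps, we obtain, for small $\vartheta$,
$$\mathcal LW(\chi)\le-\tfrac12\omega|\chi|^2+C\omega B^2\varphi^2+CDB^2\mathcal N.\tag{14}$$

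**Step 4: a Lyapunov function.** Let $\Phi_1=\|\tilde x\|^2+c_1(E(\tilde x)+\|y\|^2)$. Fix $c_1>0$ so small that the multiples of $\mathcal E$ coming from (12) and (13) use at most half of the negative term in (11). Then $\Phi_1\asymp\varphi^2$ and
$$\mathcal L\Phi_1\le-c\Big(\mathcal E+\frac{\|\tilde x\|^2}t+B\|y\|^2\Big)+C\Big(B\|\tilde x\|\varphi+\frac{\varphi|\chi|}\xi+(\omega+B^2)\varphi^2+|\chi|^2+\sigma^2\Big).$$
We have $1/t\ge B/\vartheta$ and $\omega+B^2\le2\vartheta B$. For small $\vartheta$, Young's inequality therefore yields
$$\mathcal L\Phi_1\le-c(\mathcal E+B\varphi^2)+C\Big(1+\frac1{B\xi^2}\Big)|\chi|^2+C\sigma^2.\tag{15}$$

Now set
$$\Phi=\Phi_1+wW(\chi),\qquad w=\frac{c_2}{DB^2+\omega B}.$$
After multiplication by $w$, the positive terms of (14) are at most $Cc_2(B\varphi^2+\mathcal N)$. Fix $c_2$ so small that their $\mathcal E$ and $\varphi^2$ parts use at most half of the negative term in (15). The remaining positive multiples of $|\chi|^2$ are absorbed by $-\frac14w\omega|\chi|^2$ for small $\vartheta$, because
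$$\frac1{w\omega}\Big(1+\frac1{B\xi^2}\Big)=\frac1{c_2}\Big(DB\xi+B+\frac D\xi+\frac1{\xi^2}\Big)\le\frac{4\vartheta}{c_2}.$$
Since $B\ge\omega$, we conclude that $\mathcal L\Phi\le-c\omega\Phi+C\sigma^2$. With $\theta=c\omega/N$, this gives
$$\mathbb E\Phi(X_k)\le(1-\theta)^k\Phi(X_0)+C\sigma^2/\omega.\tag{16}$$
Finally, $w\omega^2=c_2/(\xi+D\xi^2)$. Hence $\|x\|^2\lesssim(\xi+D\xi^2)\Phi$, and $\Phi(X_0)\lesssim\|x_0\|^2$ when $U_0=0$. This proves (5).

**Step 5: transient pairs.** To bound $T$, take $r=0$, so that $\sigma=0$, and allow any initialization. On all of $\mathbf Z$, define $\hat y=x-u/B$. By (7), an update at $z=z_0$ produces
$$
\begin{aligned}
x_+(z)&=\tfrac12\big(x(z)+\gamma V_x(s_1)\big)+B(x-\hat y)(z),\\
\hat y_+(z)&=(1-B)\hat y(z)+Bx(z)+\beta\big[(x-\hat y)(z)-\tau(x-\hat y)(z_1)\big].
\end{aligned}
$$
Let $f_k(z)=\mathbb Ex_k(z)^2$ and $f_k'(z)=\mathbb E\hat y_k(z)^2$, and let $\ell_k$ be the largest entry of these two functions. Square the first line using $(a+b)^2\le(1+B)a^2+(1+1/B)b^2$. Square the second using convexity with weights $1-B$ and $B$. Since $\beta/B\lesssim1/\xi$,
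$$
\begin{aligned}
f_{k+1}&\le\big((1-\rho_{\max})\mathcal I+\rho_{\max}\widehat{\mathcal P}\big)f_k+C\rho_{\max}B\ell_k\mathbf 1,\\
f'_{k+1}(z)&\le(1-\rho(z)B)f'_k(z)+\rho(z)B\big(2f_k(z)+C\ell_k/\xi^2\big).
\end{aligned}
$$

Let $\psi$ be the expected number of $\widehat{\mathcal P}$-steps needed to reach a recurrent pair. The definition of $t$ gives $\psi\le2t$, and $\widehat{\mathcal P}\psi=\psi-1$ at transient pairs. We claim that
$$f_k\le a_k(1+\psi),\qquad f'_k\le12t\,a_k,\qquad\text{where }a_k=a_0(1-\theta)^k.$$
By (16), a large enough $a_0$ makes this true at $k=0$, and at recurrent pairs for all $k$. If it holds at time $k$, then at a transient $z$ and for small $\vartheta$,
$$f_{k+1}(z)\le a_k\Big(1+\psi(z)-\frac{\rho_{\max}}2\Big),\qquad f'_{k+1}(z)\le12t\,a_k\Big(1-\frac{\rho(z)B}3\Big).$$
These bounds close the induction, since $1+\psi\le3t$ and $\theta\le\min\{\rho_{\max}/(6t),\rho_{\min}B/3\}$ for small $\vartheta$. Lemma A.1(ii) now gives $T\le4/\theta\le CNH/\xi$. ∎

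### A.3 Proof of Theorem 3.2

Assume $T<\infty$ and take $r=0$. Fix $\theta<3/(4T)$, let $F$ be the form in Lemma A.1(i), and write $\|\cdot\|=\sqrt F$. For $v\in\mathbb R^m$, let $e_zv$ be the table equal to $v$ at $z$ and zero elsewhere. Define the linear map $\mathcal G$ by $\mathbb E[X_1\mid X_0=X]=X+\mathcal GX$, and define the seminorm
$$[Y]^2=\sum_z\rho(z)\Big\|\frac{e_zY(z)}{\rho(z)}-Y\Big\|^2.$$

**A common inequality.** Given $z_0=z$, the mean increment is $e_z(\mathcal GX)(z)/\rho(z)$. Jensen's inequality and the bias-variance decomposition give
$$\|X+\mathcal GX\|^2+[\mathcal GX]^2\le\mathbb EF(X_1)\le(1-\theta)\|X\|^2.$$
In particular, $\mathcal I+\mathcal G$ has spectral radius below one. Applying the inequality to $(\mathcal I+\mathcal G)^kX$ and telescoping yields
$$\sum_{k\ge0}(1-\theta)^{-k-1}\big[\mathcal G(\mathcal I+\mathcal G)^kX\big]^2\le\|X\|^2.$$
Every table satisfies $Y=\sum_{k\ge0}(k+1)\mathcal G^2(\mathcal I+\mathcal G)^kY$. Take $X=\mathcal GY$, and use Cauchy–Schwarz with $\sum_{j\ge1}j^2(1-\theta)^j\le2/\theta^3$. This gives
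$$\theta^3[Y]^2\le2\|\mathcal GY\|^2.$$

Choose $Y=(\mathbf 1,0)$, at which every TD error equals $-1/H$. Put $b=\sum_jb_j$. Let $Y_z$ be the table with $U=0$ and $Q=\mathbf 1_{\{z\}}/\rho(z)-\mathbf 1$. The last inequality becomes
$$\theta^3H^2\sum_z\rho(z)\|Y_z\|^2\le2\Big\|\sum_z\rho(z)e_zb\Big\|^2.\tag{17}$$
It remains to bound the right side by a multiple of the sum on the left.

**Part (i).** We may assume $p>0$, so that $N\ge2$ and $Y_z\ne0$. Start from $X_0=Y_z$. Given $z_0=z$, the mean increment is $\bar\delta\,e_zb$, where
$$-\bar\delta=\frac{1-\gamma\mathcal P^\pi(z,z)}{\rho(z)}-(1-\gamma)\ge\frac{\gamma p}{\rho(z)}.$$
Since $\mathbb EF(X_1)\le F(X_0)$, we have $\rho(z)\|Y_z+\bar\delta e_zb\|^2\le\|Y_z\|^2$. The triangle inequality then gives
$$\|e_zb\|\le\frac{2\rho(z)^{1/2}}{\gamma p}\|Y_z\|.$$
By Cauchy–Schwarz,
$$\Big\|\sum_z\rho(z)e_zb\Big\|^2\le\frac{4|\rho|^2}{(\gamma p)^2}\sum_z\rho(z)\|Y_z\|^2.$$
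Thus (17) gives $\theta^3\le8|\rho|^2/(\gamma pH)^2$. Letting $\theta\uparrow3/(4T)$ proves (i).

**Part (ii).** By its definition, $F$ is additive over blocks and invariant under permutations that preserve the partition. Hence there are Hilbert norms $|\cdot|_1,|\cdot|_2$ on $\mathbb R^m$ such that
$$F(X)=\sum_{\text{blocks}}\Big(L|\bar X|_1^2+\sum_{z\in\text{block}}|X(z)-\bar X|_2^2\Big),$$
where $\bar X$ is the block mean. Let $\iota=(1,0,\dots,0)\in\mathbb R^m$. Then
$$\|Y_z\|^2\ge N^2(1-1/L)|\iota|_2^2\ge\tfrac12N^2|\iota|_2^2,\qquad\Big\|\sum_z\rho(z)e_zb\Big\|^2=\frac{|b|_1^2}N.$$
So (17) implies
$$\theta^3H^2N^3|\iota|_2^2\le4|b|_1^2.\tag{18}$$

Now start from $X_0=(f,0)$, where $f$ is supported on one block, $\sum f=0$, and $\sum f^2=L$. Updates in other blocks change nothing. Conditionally on $z_0$ lying in this block, we therefore still have $\mathbb EF(X_1)\le F(X_0)=L|\iota|_2^2$.

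Under this conditioning, the $f(z_j)$ are independent with mean zero and variance one. The increment is
$$\Delta=\sum_{j=0}^nf(z_j)v_j,\qquad v_j=\gamma b_{j-1}-b_j,\qquad b_{-1}=b_n=0.$$
The new block mean contributes $|\Delta|_1^2/L$ to $F(X_1)$. The $L-1$ untouched entries contribute at least their squared deviations from their own mean, which total $\big(L-\frac L{L-1}f(z_0)^2\big)|\iota|_2^2$. Taking expectations gives
$$\sum_j|v_j|_1^2\le\frac{L^2}{L-1}|\iota|_2^2\le2L|\iota|_2^2.$$

Finally, $\sum_jv_j=-b/H$ and $\sum_j\gamma^{n-j}v_j=0$. Hence $b=-\sum_jH(1-\gamma^{n-j})v_j$. Since $H(1-\gamma^i)\le i$ and $\sum_{i\le n}i^2\le n^3$, Cauchy–Schwarz gives $|b|_1^2\le2Ln^3|\iota|_2^2$. By (18), $\theta^3\le8Ln^3/(H^2N^3)$. Letting $\theta\uparrow3/(4T)$ proves (ii). ∎

### A.4 Proof of Proposition 3.4

Arrange the states in four equal groups on a cycle. With probability $g$, the chain jumps to a uniform state of the next group, and otherwise it stays put. Then $D=1/N$. The number of jumps modulo four equidistributes in $O(1/g)$ steps, so $t\le C_0/g$ for an absolute $C_0\ge2$. Put $\eta=\beta(1-\tau)$ and choose $g=\max\{C_0/t_0,\eta\}$. If $C_0\le t_0\le H$, then $1/H\le g\le1$, $\gamma\ge1/2$, and $t\le t_0$.

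Assume $T<\infty$ and fix $\theta<3/(4T)$. On an eigenfunction of the chain with eigenvalue $\zeta$, the mean update has eigenvalues $1+s/N$. Here $s$ solves $s^2+ps+q=0$, with
$$w=1-\gamma\zeta,\qquad p=\alpha w+\beta(1-\tau\zeta),\qquad q=Aw+\alpha\beta\tau w(1-\zeta),\qquad A=\alpha\eta(1+\xi).$$
By Lemma A.1(i), $|1+s/N|^2\le1-\theta$. Both roots therefore have real part at most $-\omega$, where $\omega=N\theta/2$.

Take $\zeta=1-g+\mathrm ig$. Stability requires $|\operatorname{Re}\sqrt{p^2-4q}|\le|p|$. Since $(\operatorname{Re}\sqrt Z)^2=(|Z|+\operatorname{Re}Z)/2$, this implies $|q|-\operatorname{Re}q\le|p|^2$. We also have
$$|p|\le6g,\qquad|q-Aw|\le6g^2,\qquad|w|-\operatorname{Re}w\ge g/20.$$
It follows that $A\le960g$.

Now take $\zeta=1$. The roots have product $A/H$, and one has modulus at least $\eta/2$. Hence $\omega^2\le A/H$ and $\omega\eta\le2A/H$. If $g=C_0/t_0$, the first bound gives $\omega=O((t_0H)^{-1/2})$. If $g=\eta$, the second gives $\omega=O(1/H)$, which implies the same. Let $\theta\uparrow3/(4T)$. ∎

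### A.5 Proof of Theorem 3.5

Assume $T<\infty$, and fix a norm satisfying (3) with $K=T$. For fixed rollouts, $X_T$ is continuous and positively homogeneous in $(X_0,r)$. Scaling both initializations to infinity shows that (3) also holds with $r=0$, which we assume from now on.

The zero table is then fixed, so
$$\mathbb E\|X_{jT}\|\le2^{-j}\|X_0\|.\tag{19}$$
A single update multiplies the norm by at most a constant. Hence $\mathbb E\|X_k\|$ decays geometrically, uniformly over $\|X_0\|\le1$, and all series below converge absolutely.

**Step 1: the bias is amplified by $H$.** Let $\mathcal G$ be the mean-increment map of the same scheme when it evaluates the uniform policy. Define
$$w_k=\gamma(\mathcal I-\gamma\mathcal P^\circ)^{-1}\mathbb P\operatorname{gap}Q_k,$$
where $(\mathbb Pf)(z)=\sum_s\mathbb P(s|z)f(s)$. The Bellman optimality residual of $Q_k$ is
$$(\gamma\mathcal P^\circ-\mathcal I)Q_k+\gamma\mathbb P\operatorname{gap}Q_k=(\gamma\mathcal P^\circ-\mathcal I)(Q_k-w_k).$$
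The mean of $\delta_j$ given $z_0$ is $(\mathcal P^\mu)^j$ applied to this residual. Therefore
$$\mathbb E[X_{k+1}-X_k\mid X_k]=\mathcal G\big(X_k-(w_k,0)\big).\tag{20}$$
The map $\mathcal G$ is invertible. Otherwise, some nonzero linear functional of $\mathbb EX_k$ would be constant along every run, contradicting (19).

Sum the expectation of (20) over $k$ and over the two runs started at $X$ and $-X$. The left side telescopes to zero. Cancel $\mathcal G$, take the $Q$ component, and apply $d^{\circ\top}$. Since $\mathbb E\,d^{\circ\top}w_k=\gamma Hg_k$, we obtain
$$\sum_\pm\sum_kq_k=\gamma H\sum_\pm\sum_kg_k,\tag{21}$$
where $\sum_\pm$ runs over the two runs.

**Step 2: movement creates bias.** For either run, summation by parts and Lemma A.2 give
$$\sum_kq_k=-\sum_k(k+1)(q_{k+1}-q_k)\le2\rho_{\mathbf S}\sum_k(k+1)g_k.\tag{22}$$
Here we dropped a multiple of $\sum_k(k+1)(h_{k+1}-h_k)=-\sum_kh_k\le0$.

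**Step 3: an extremal initialization.** Let $f(X)=\sum_kg_k$ for the run started at $X$, and let $f^*=\sup_{\|X\|\le1}f(X)$. The function $f$ is nonnegative and positively homogeneous. The supremum $f^*$ is finite, and it is positive because $|\mathbf A|\ge2$ allows $g_0>0$. For $\|X\|\le1$, the Markov property and (19) give
$$\sum_k(k+1)g_k=\sum_{i\ge0}\sum_{k\ge i}g_k\le T\sum_{j\ge0}\mathbb Ef(X_{jT})\le2Tf^*.$$
Combining this with (21) and (22) yields
$$\gamma Hf(X)\le\gamma H\big(f(X)+f(-X)\big)\le8\rho_{\mathbf S}Tf^*.$$
Take the supremum over $\|X\|\le1$ and divide by $f^*$. ∎

### A.6 Proof of Theorem 3.6

Put $\eta=\beta(1-\tau)$, $\Lambda=\sum_{j<n}(\gamma\lambda)^j$, $\bar r=d^{\circ\top}r>0$, and $u_k=\mathbb E\,d^{\circ\top}U_k$. Since $d^\circ$ is stationary for $\mathcal P^\mu=\mathcal P^\circ$, all TD errors in the rollout have the same $d^\circ$-averaged mean,
$$e_k=\bar r-q_k/H+\gamma g_k.$$
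As $\rho$ is uniform, (1) gives
$$N(q_{k+1}-q_k)=\alpha(\Lambda e_k+\xi u_k),\qquad N(u_{k+1}-u_k)=\eta(e_k-u_k).\tag{23}$$

Let $\omega=7|\mathbf A|/H$, so that $\omega\le\min\{|\mathbf A|,\eta\}$ and $\omega/N=7/(|\mathbf S|H)$. For a sequence $(a_k)$, define
$$\hat a=\frac1N\sum_{k\ge0}(1+\omega/N)^{-k-1}a_k.$$
Suppose that the conclusion of the theorem fails. Then the transforms of $q,g,h,e$ converge absolutely. So does that of $u$, by the second recursion in (23). The constant sequence $1$ has transform $1/\omega$. If $a_0=0$, the sequence $N(a_{k+1}-a_k)$ has transform $\omega\hat a$.

Since $q_0=u_0=0$, transforming (23) gives $\omega\hat q=\Gamma\hat e$, where
$$\Gamma=\alpha\Big(\Lambda+\frac{\xi\eta}{\omega+\eta}\Big)\ge\frac{\alpha(\Lambda+\xi)}2=\frac\alpha{2(1-\gamma\lambda)}\ge7|\mathbf A|.$$
Substituting the definition of $e_k$ yields
$$\Big(\frac\omega\Gamma+\frac1H\Big)\hat q=\frac{\bar r}\omega+\gamma\hat g.$$
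Thus $\hat q>0$. Since $\omega/\Gamma\le1/H$, it follows that $\gamma\hat g<2\hat q/H$.

On the other hand, apply Lemma A.2 with $\rho_{\mathbf S}=|\mathbf A|/N$ and $h_0=0$. It gives
$$\omega\hat q\le\big(2+\omega/|\mathbf A|\big)\hat h\le3|\mathbf A|\hat g,$$
that is, $2\hat q/H\le\frac67\hat g$. Hence $\gamma\hat g<\frac67\hat g$, which is impossible because $\hat g\ge0$ and $\gamma\ge6/7$. ∎
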